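\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{\mathtt{Lin}}
\newcommand{\Nash}{\mathtt{Nash}}
\newcommand{\FB}{\mathtt{FB}}
\newcommand{\MinPay}{\mathtt{MinPay}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Tight Bounds for Monotone Contracts with a Unique Equilibrium in Separable Team Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zuo (2024) finds the optimal linear contract for a team whose production function satisfies a separability condition, and asks about other contract schemes. We determine how much continuous, monotone contracts on total output can add when the principal needs every Nash equilibrium, mixed ones included, to be good. We assume Zuo's condition and that each agent's contribution starts from zero, so that no agent is essential. We construct a contract with a unique equilibrium, and prove a lower bound that matches it up to absolute constants in pay and in total contribution. When output is concave in the total contribution and pay cannot exceed output, the principal gains a factor $O(\sqrt n)$ over linear contracts and loses a factor $O(\sqrt n)$ against the first best, where $n$ is the number of agents. One example attains both bounds. In the same setting, if she can rely only on rationalizable play, she gains at most a constant factor.
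\end{abstract}

\section{Introduction}
A principal who sees only the total output of a team must base all pay on that one number. The simplest choice is to give each agent a fixed share. Zuo \cite{zuo24} shows that, under a separability condition on the production function, the best shares can be found by convex programming. Fixed shares are predictable: in the concave settings below, the agents' game has exactly one equilibrium. But the shares add up to at most one, so in a large team most agents have weak incentives.

Nonlinear pay can give every agent strong incentives at once. Holmstr\"om's forcing contract \cite{holmstrom} pays the team only if it meets a target, and it supports the first best in equilibrium. However, it typically also has an equilibrium in which nobody works. How far can the principal improve on linear contracts without admitting a bad equilibrium?

\subsection{An Example}
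Let $n\ge2$ agents produce $f(a)=\sum_i\sqrt{a_i}$, where the effort $a_i$ is also agent $i$'s cost. Equivalently, agent $i$ contributes $x_i$ to output at cost $x_i^2$. With share $\beta_i$ he contributes $\beta_i/2$, so the principal earns at most $1/8$ however large the team is. The first-best surplus is $n/4$. Paying each agent $1/4$ when output reaches $n/2$ gives her all of this surplus in one equilibrium and nothing in another.

Now call agent $1$ the \emph{pacer}, and pay him by a staircase whose steps are a constant distance apart. Whatever amount the others supply, he wants to round output up to a step. The other agents, the \emph{workers}, therefore need incentives only near the steps. Give each worker a schedule whose slope is of order $1/\sqrt n$ within distance $1/\sqrt n$ of a step, and which is nearly flat elsewhere. This costs $O(1/n)$ per worker per step, so with suitable constants total pay stays below half of output. Yet each worker behaves as if he held a share of order $1/\sqrt n$, and the principal earns $\Omega(\sqrt n)$.

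The danger is a mixed equilibrium in which the workers' own randomness blurs the steps. We will shape their schedules so that they never want to randomize. We will also show that no contract in our class guarantees more than $O(\sqrt n)$.

\subsection{Summary and Outline}
Section~\ref{sec:model} gives the model. Production has the form $f(a)=h(\sum_i g_i(a_i))$, satisfies the condition of \cite{zuo24}, and has $g_i(0)=0$. Contracts are continuous, nonnegative and nondecreasing in output.

Section~\ref{sec:cost} finds the cost of ruling out bad equilibria. Let $G(A)$ be the largest total contribution that $A$ units of effort can produce, and let $S(A)$ be the largest contribution of a single agent who exerts all $A$ units. To guarantee a total contribution of order $G(A)$ in every equilibrium, it is sufficient (Theorem~\ref{thm:upper}) and necessary (Theorem~\ref{thm:lower}) that the largest promised total pay be of order
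\[
A\cdot\frac{G(A)}{S(A)}.
\]
All constants are absolute, and the agents may be heterogeneous.

Section~\ref{sec:utility} turns to the principal's utility when $h$ is concave and total pay cannot exceed output. We determine her best guarantee up to a constant factor (Theorem~\ref{thm:value}). It is within $O(\sqrt n)$ of both the linear optimum and the first best, and the example attains both bounds (Theorem~\ref{thm:gap}). If she can rely only on rationalizability, she beats the linear optimum by at most a constant factor (Theorem~\ref{thm:rat}). For the example, the results are as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Contracts & Play & Optimal utility\\
\hline
Linear & unique equilibrium & $1/8$\\
Monotone, pay at most output & worst rationalizable profile & $\Theta(1)$\\
Monotone, pay at most output & worst, or unique, Nash equilibrium & $\Theta(\sqrt n)$\\
Forcing & best Nash equilibrium & $n/4$\\
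\hline
\end{tabular}
\end{center}

\section{Related Work}
The closest work is \cite{zuo24}, whose model and condition we use. A later paper by Zuo \cite{zuo26} justifies affine team contracts when the agents are essential and unsure of the output distribution, and analyzes linear contracts for homogeneous production. Our Lemma~\ref{lem:linear} uses its potential function and its choice of shares. Dai and Toikka \cite{dai} justify linear contracts when the principal does not know the available actions. Here the technology is known and deterministic, and the only uncertainty concerns how the agents play. Dasaratha, Golub and Shah \cite{dgs} study nonlinear pay with continuous efforts, under the equilibrium that the principal prefers.

Unwanted equilibria in multi-agent contracts are an old concern \cite{mookherjee}. They can be removed with messages \cite{ma} or peer monitoring \cite{park}. We allow neither. Segal \cite{segal} and Winter \cite{winter} remove them by ranking the agents, so that each is willing to act once those ahead of him do. Halac, Lipnowski and Rappoport \cite{hlr} extend this approach to private offers. Such schemes work by iterated dominance. In our model, Theorems~\ref{thm:gap} and~\ref{thm:rat} separate iterated dominance from unique Nash implementation by a factor of order $\sqrt n$. Giving one team member a special role also appears in Legros and Matthews \cite{legros}, where one partner randomizes in order to support a nearly efficient equilibrium. Monotonicity of pay is a standard restriction \cite{innes}.

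For combinatorial actions and submodular rewards, D\"utting, Ezra, Feldman and Kesselheim \cite{defk} find linear contracts all of whose equilibria are within a constant factor of the best linear contract. Like them, we bound an equilibrium through each agent's deviation to zero effort. Their benchmark is linear, whereas we measure the gain from nonlinear pay. We know of no earlier tight bound on this gain under worst-case equilibrium selection with continuous efforts.

\section{Team Production Model}
\label{sec:model}
There are $n$ risk-neutral agents. Agent $i$ chooses an effort $a_i\ge0$ at cost $a_i$, and the principal observes only the output $f(a)$. The following assumption is in force throughout.

\begin{assumption}
\label{as:main}
The production function is $f(a)=h(\sum_i g_i(a_i))$, where:
\begin{enumerate}
\item The functions $h,g_1,\dots,g_n:[0,\infty)\to[0,\infty)$ are continuous, strictly increasing, zero at zero, and differentiable on $(0,\infty)$.
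\item Each $g_i$ is strictly concave, with $g_i'(0+)=\infty$ and $g_i'(\infty)=0$.
\item Each $y_i=g_i\circ(1/g_i')^{-1}$ is concave.
\end{enumerate}
\end{assumption}

Separability and item 3 form the condition of \cite{zuo24}, and item 2 is an Inada condition. The requirement $g_i(0)=0$ admits CES production with substitution parameter in $(0,1/2]$. It excludes Cobb--Douglas production and CES production with a negative parameter. In those cases every agent is essential, so for $n\ge2$ zero effort is an equilibrium of every contract and nothing can be guaranteed.

\begin{definition}
A \emph{monotone contract} is a tuple of continuous nondecreasing functions $w_i:[0,\infty)\to[0,\infty)$. Agent $i$'s utility is $w_i(f(a))-a_i$, and the principal's is $f(a)-\sum_i w_i(f(a))$. The \emph{payroll} of the contract is $\sup_y\sum_i w_i(y)$. The contract is a \emph{sharing rule} if $\sum_i w_i(y)\le y$ for all $y$.
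\end{definition}

Linear contracts are the sharing rules $w_i(y)=\beta_i y$. An \emph{equilibrium} always means a Nash equilibrium in possibly mixed strategies, with finite expected utilities.

\paragraph{Contributions} We let agent $i$ choose his \emph{contribution} $x_i=g_i(a_i)$ at cost $c_i(x_i)$, where $c_i=g_i^{-1}$. Write $Y=\sum_i x_i$ for the total contribution, and put $v_i=w_i\circ h$ and $V=\sum_i v_i$. Agent $i$'s utility is then $v_i(Y)-c_i(x_i)$. Any bounded, continuous, nondecreasing $v_i\ge0$ arises in this way: take $w_i=v_i\circ h^{-1}$, extended by the constant $\sup v_i$ if $h$ is bounded.

The cost $c_i$ is strictly convex, with $c_i'(0)=0$ and $c_i'=y_i^{-1}$ at positive arguments. Item 3 therefore says that $c_i'$ is convex, and so
\begin{equation}
\label{eq:ratio}
c_i'(x)/x\ \text{ is nondecreasing.}
\end{equation}
Integrating gives $c_i(\theta x)\le\theta^2c_i(x)$, that is, $g_i(\theta^2a_i)\ge\theta g_i(a_i)$, for $\theta\in[0,1]$.

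\begin{definition}
For $A>0$, let
\[
G(A)=\max\Big\{\sum_i g_i(a_i):\sum_i a_i\le A\Big\},\quad S(A)=\max_i g_i(A),\quad N(A)=\frac{G(A)}{S(A)},\quad q(A)=\frac{A}{S(A)}.
\]
\end{definition}

The ratio $N(A)\in[1,n]$ measures the effective size of the team. The quantity $q(A)$ is the unit cost of the best agent working alone. Note that $q(A)G(A)=N(A)A$. The inequality for $g_i$ gives
\begin{equation}
\label{eq:scale}
G(\theta^2A)\ge\theta\,G(A)\quad\text{and}\quad q(\theta^2A)\le\theta\,q(A)\qquad(0<\theta\le1).
\end{equation}
In particular, the continuous function $q$ increases strictly from $0$ to $\infty$.

\begin{lemma}
\label{lem:box}
Suppose $V(Y)\le b_0+b_1Y$ for some constants $b_0,b_1\ge0$. Then there is $\bar a$ such that, whenever the other agents' efforts are at most $\bar a$, every effort above $\bar a$ is strictly worse than zero effort.
\end{lemma}
\begin{proof}
An effort $s>\bar a$ yields at most $b_0+b_1\sum_j g_j(s)-s$. Since $g_j(s)/s\to0$, this is negative once $\bar a$ is large. Zero effort yields at least $0$.
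\end{proof}

\section{The Cost of Ruling Out Bad Equilibria}
\label{sec:cost}

\subsection{A Contract with a Unique Equilibrium}
Fix $A>0$, and label the agents so that $g_1(A)=S(A)$. Agent $1$ is the pacer and the others are workers. Let $a^*$ attain $G(A)$. All its coordinates are positive, because $g_i'(0+)=\infty$. For each worker $i$ put
\[
\ell_i=g_i(a_i^*)/2,\qquad b_i=c_i'(\ell_i),
\]
and define
\[
L=\sum_{i\ge2}\ell_i,\qquad \Delta=S(A)/2,\qquad M=\lfloor L/\Delta\rfloor+1,\qquad Z=\{\Delta,2\Delta,\dots,M\Delta\}.
\]
Let $B=c_1(2\Delta)-c_1(\Delta)$. By strict convexity, $c_1(\Delta)<B<A$. Choose $\eta\in(0,\Delta)$ with $B/\eta>c_1'(2\Delta)$. The contract is
\begin{align}
v_1(Y)&=B\sum_{j=1}^M\min\Big\{1,\frac{(Y-j\Delta+\eta)_+}{\eta}\Big\},\label{eq:pacer}\\
v_i(Y)&=b_i\int_0^Y\exp\big(-\operatorname{dist}(u,Z)/\ell_i\big)\,du\qquad(i\ge2).\label{eq:worker}
\end{align}
Thus the pacer's pay rises by $B$ on each ramp $[j\Delta-\eta,j\Delta]$ with $j\le M$, and is flat elsewhere. We first show that a worker never randomizes, whatever he believes.

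\begin{lemma}
\label{lem:worker}
Let $i\ge2$, and let the total contribution $X$ of the other agents have any distribution. Worker $i$ has a unique best response. It lies in $(0,\ell_i]$, and it is the only solution of $c_i'(x)=\E\,v_i'(X+x)$.
\end{lemma}
\begin{proof}
Put $m(x)=\E\,v_i'(X+x)$. This function is continuous with values in $(0,b_i]$, and the worker's marginal utility is $m(x)-c_i'(x)$. Distance to $Z$ is $1$-Lipschitz, so $v_i'(X+x)e^{-x/\ell_i}$ is nonincreasing in $x$ for every value of $X$. Hence so is $m(x)e^{-x/\ell_i}$. Since $e^{x/\ell_i}/x$ is strictly decreasing on $(0,\ell_i]$, so is $m(x)/x$.

By \eqref{eq:ratio}, the function $(m(x)-c_i'(x))/x$ is then strictly decreasing on $(0,\ell_i]$. It is positive near $0$ and nonpositive at $\ell_i$. For $x>\ell_i$ we have $c_i'(x)>b_i\ge m(x)$. So the marginal utility has exactly one zero, and it is positive before that zero and negative after it.
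\end{proof}

\begin{lemma}
\label{lem:pacer}
If the workers' total contribution is a constant $X<M\Delta$, then every best response $x$ of the pacer satisfies $x>0$ and $X+x\in Z$.
\end{lemma}
\begin{proof}
The function $v_1$ rises by at most $B$ on any interval of length $\Delta$. If $x>2\Delta$, reducing $x$ by $\Delta$ saves more than $B$. Hence $x\le2\Delta$.

It follows that $X+x$ lies in no interval $[j\Delta-\eta,j\Delta)$ with $j\le M$, since there the right derivative of his utility is $B/\eta-c_1'(x)>0$. If $x=0$, moving to the first point of $Z$ above $X$ would therefore gain the full amount $B$, at a cost of at most $c_1(\Delta)<B$. Hence $x>0$. Finally, if $X+x\notin Z$, then $v_1$ is constant just to the left of $X+x$, and a small reduction of $x$ is profitable.
\end{proof}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{as:main}, for every $A>0$ there is a monotone contract with
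\[
V(Y)\le5\,q(A)\min\{Y,G(A)\}\qquad\text{for all }Y\ge0
\]
that has exactly one equilibrium. This equilibrium is pure, and its total contribution is at least $G(A)/4$. In particular, a payroll of $5N(A)A$ suffices.
\end{theorem}
\begin{proof}
Consider any equilibrium of the contract \eqref{eq:pacer}--\eqref{eq:worker}. By Lemma~\ref{lem:worker}, the workers play pure strategies, with total $X\le L<M\Delta$. By Lemma~\ref{lem:pacer}, $Y\in Z$ almost surely. Since $v_i'=b_i$ on $Z$, worker $i$'s first-order condition reads $c_i'(x_i)=b_i$. Hence $x_i=\ell_i$ and $X=L$. The only point of $Z$ strictly above $L$ is $M\Delta$, so $x_1=M\Delta-L$.

Conversely, this profile is an equilibrium. The workers best respond by Lemma~\ref{lem:worker}. The pacer has a best response because his pay is bounded and continuous, and Lemma~\ref{lem:pacer} leaves only one candidate. Since $L\ge(G(A)-S(A))/2$, the total contribution is
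\[
M\Delta\ge\max\{L,\Delta\}\ge(L+\Delta)/2\ge G(A)/4.
\]

It remains to bound the pay. As $c_i'$ is convex, Jensen's inequality gives $a_i^*=\int_0^{2\ell_i}c_i'\ge2b_i\ell_i$. Each point of $Z$ accounts for at most $2b_i\ell_i$ in \eqref{eq:worker}, so $v_i\le Ma_i^*$. Also $v_1\le MA$ and $M\le N(A)+1\le2N(A)$. Hence $V\le4N(A)A=4q(A)G(A)$.

For the linear bound, a worker's schedule is convex on $[0,\Delta]$ and has $v_i(\Delta)\le b_i\ell_i$. On $[j\Delta,(j+1)\Delta]$ with $j\ge1$, it is at most $(2j+1)b_i\ell_i$. So $v_i(Y)\le3b_i\ell_iY/\Delta\le\frac32a_i^*Y/\Delta$ for all $Y$. Together with $v_1(Y)\le BY/\Delta$, this gives $V(Y)\le\frac52AY/\Delta=5q(A)Y$.
\end{proof}

\subsection{A Matching Lower Bound}
We now show that a much cheaper contract always has a bad equilibrium. The plan is to find a level $t$ around which total pay grows slowly at every scale, and to show that no equilibrium has mean $t$. We must allow for any way in which the agents might randomize. The next lemma does this, and it holds whatever the variance of $Y$. It is proved in Appendix~\ref{app:smooth}.

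\begin{lemma}
\label{lem:smooth}
There is an absolute constant $C_1\ge1$ with the following property. Let $\mu$ be a Borel measure on $\mathbb R$ with $\mu([t-z,t+z])\le Kz$ for all $z>0$. Let $Y$ be a finite sum of independent random variables with values in $[0,D]$, where $D>0$, and suppose $\E Y=t$. Then
\[
\E\,\mu\big([Y-D,Y+D)\big)\le C_1KD.
\]
\end{lemma}

Put $\eps_0=1/(20C_1)$. Fix $A>0$, and write $T=G(A)$ and $b=\eps_0q(A)$. Consider a monotone contract with
\begin{equation}
\label{eq:cheap}
V(Y)\le b\max\{Y,T\}\qquad\text{for all }Y\ge0.
\end{equation}
Extend each $v_i$ to negative arguments by the constant $v_i(0)$. Let $\mu$ be the Stieltjes measure of $V$, which has no atoms.

\begin{lemma}
\label{lem:level}
There is $t\in(T,2T)$ such that $\mu([t-z,t+z])\le20bz$ for all $z>0$.
\end{lemma}
\begin{proof}
For a finite measure $\mu_0$ on $\mathbb R$, the Hardy--Littlewood maximal inequality says that the set of $t$ with $\sup_{z>0}\mu_0([t-z,t+z])/(2z)>s$ has length at most $3\mu_0(\mathbb R)/s$. Apply it with $s=10b$ to the restriction of $\mu$ to $[0,3T]$, which has mass at most $3bT$. The exceptional set has length at most $0.9T$. So some $t\in(T,2T)$ satisfies the claim for all $z\le T$. For $z>T$, we have $\mu([t-z,t+z])\le V(t+z)\le3bz$.
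\end{proof}

Restrict all efforts to $[0,\bar a]$, with $\bar a$ from Lemma~\ref{lem:box}. For $\lambda\in[0,1]$, let $\Gamma_\lambda$ be the restricted game with utilities $\lambda v_i(Y)-c_i(x_i)$.

\begin{lemma}
\label{lem:barrier}
Let $t$ be as in Lemma~\ref{lem:level}. For no $\lambda\in[0,1]$ does $\Gamma_\lambda$ have an equilibrium with $\E Y=t$.
\end{lemma}
\begin{proof}
Suppose there is such an equilibrium. Let $\bar x_i$ be the largest point in the support of agent $i$'s strategy. Put $D=\max_i\bar x_i>0$ and $\bar A=\sum_i c_i(\bar x_i)$. Then $D\le S(\bar A)$.

By continuity, $\bar x_i$ is a best response, so it is at least as good as zero. The others' total $Y_{-i}$ lies in $[Y-D,Y]$. Since $v_i$ is nondecreasing,
\[
c_i(\bar x_i)\le\lambda\,\E\big[v_i(Y_{-i}+\bar x_i)-v_i(Y_{-i})\big]\le\E\big[v_i(Y+D)-v_i(Y-D)\big].
\]
Summing over $i$ and applying Lemma~\ref{lem:smooth} with $K=20b$ gives
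\[
\bar A\le\E\,\mu\big([Y-D,Y+D)\big)\le20C_1bD=q(A)D\le q(A)S(\bar A).
\]
Thus $q(\bar A)\le q(A)$, and so $\bar A\le A$. But then $t\le\sum_i\bar x_i\le G(A)=T$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $\eps_0\in(0,1)$ such that the following holds under Assumption~\ref{as:main}. For every $A>0$, any monotone contract with
\[
V(Y)\le\eps_0\,q(A)\max\{Y,G(A)\}\qquad\text{for all }Y\ge0
\]
has an equilibrium with $\E Y<2G(A)$. In particular, this holds for any monotone contract with payroll at most $\eps_0N(A)A$.
\end{theorem}
\begin{proof}
The hypothesis is \eqref{eq:cheap}. Add an auxiliary player who chooses $\lambda\in[0,1]$ and has utility $\lambda(t-Y)$, while the agents have the actions and utilities of $\Gamma_\lambda$. A game with compact metric action sets and continuous utilities has a mixed equilibrium \cite{glicksberg}. Take one, and let $\bar\lambda$ be the auxiliary player's mean action. By independence, the agents' strategies form an equilibrium of $\Gamma_{\bar\lambda}$.

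If $\E Y>t$, then $\bar\lambda=0$, so nobody works and $\E Y=0$, which is absurd. Lemma~\ref{lem:barrier} excludes $\E Y=t$. Hence $\E Y<t<2G(A)$, which forces $\bar\lambda=1$. By Lemma~\ref{lem:box}, an equilibrium of $\Gamma_1$ is an equilibrium of the unrestricted game.
\end{proof}

\paragraph{Example: CES production} Let $\Cost(k)=\min\{\sum_i a_i:f(a)\ge k\}$ be the first-best cost of output $k$. Let $\MinPay(k)$ be the infimum payroll of monotone contracts under which every equilibrium produces at least $k$ with probability at least $1/2$. This is a nonlinear counterpart of the production-constrained program in \cite{zuo24}.

\begin{proposition}
\label{prop:ces}
Let $f(a)=(\sum_i\kappa_ia_i^r)^{d/r}$, with $\kappa_i>0$, $0<r\le1/2$ and $0<d<1$. Put $N=\|\kappa\|_{1/(1-r)}/\|\kappa\|_\infty$. For every $k>0$,
\[
\eps_0\,4^{-1/r}\le\frac{\MinPay(k)}{N\cdot\Cost(k)}\le5\cdot4^{1/r}.
\]
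\end{proposition}
\begin{proof}
Here $c_i(x)=(x/\kappa_i)^{1/r}$ has a convex derivative, so Assumption~\ref{as:main} holds. By H\"older's inequality $G(A)=\|\kappa\|_{1/(1-r)}A^r$, so $N(A)=N$. Let $A_0=\Cost(k)$. Output is at least $k$ exactly when $Y\ge G(A_0)$. The upper bound is Theorem~\ref{thm:upper} with $A=4^{1/r}A_0$. For the lower bound, apply Theorem~\ref{thm:lower} with $A=4^{-1/r}A_0$, and then Markov's inequality.
\end{proof}

With equal weights, ruling out bad equilibria thus multiplies the first-best cost by $\Theta(n^{1-r})$ for fixed $r$. For comparison, take $\kappa_i=1$ and an equilibrium of a linear contract with output $k$. By the first-order conditions the agents are paid $(Y/d)\sum_i a_i^{1-r}$ in total, which is at least $(n/d)\Cost(k)$ by Jensen's inequality.

\begin{remark}
Theorem~\ref{thm:lower} needs monotonicity. Let $f(a)=\sum_i\sqrt{a_i}$. Pay the pacer by \eqref{eq:pacer}, with $\Delta=2\pi$ and $L=(n-1)/2$, and pay each worker $1+\sin Y$. Under any belief a worker's utility is strictly concave in $x_i$, so he plays a pure action, which is at most $1/2$. Lemma~\ref{lem:pacer} then gives $Y\in2\pi\mathbb Z$, so every worker plays exactly $1/2$. As in Theorem~\ref{thm:upper}, there is exactly one equilibrium. Its output exceeds $(n-1)/2$, and the payroll is $O(n)$. By Proposition~\ref{prop:ces}, a monotone contract needs payroll $\Omega(n^{3/2})$ to guarantee this output.
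\end{remark}

\section{Comparing Sharing Rules with Linear Contracts}
\label{sec:utility}
In this section $h$ is concave. This covers additive production, and the CES functions above with $d\le r$. Let $\Lin$ be the principal's optimal utility over linear contracts, which is the quantity computed in \cite{zuo24}. Let $\FB=\max_a\big(f(a)-\sum_i a_i\big)$. The following lemma adapts an argument of \cite{zuo26} and is proved in Appendix~\ref{app:linear}.

\begin{lemma}
\label{lem:linear}
If $h$ is concave, every linear contract has a unique equilibrium. Moreover, for every effort profile $a\ne0$,
\[
\Lin\ge\min\Big\{\frac{f(a)}4,\ \frac{f(a)^2}{16\,Q(a)}\Big\},\qquad\text{where }Q(a)=\Big(\sum_i\sqrt{a_i}\Big)^2.
\]
\end{lemma}

\subsection{The Worst Nash Equilibrium}
Let $\Nash$ be the supremum, over sharing rules, of the infimum of the principal's expected utility over equilibria.

The function $h(G(A))/G(A)$ is positive, continuous and nonincreasing. It therefore equals $q(A)$ at exactly one point $A^*$. Write $q^*,G^*,N^*$ for the values of $q,G,N$ there, and put
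\[
k^*=h(G^*)=q^*G^*=N^*A^*.
\]
Since $h$ is concave and increasing with $h(0)=0$,
\begin{equation}
\label{eq:sandwich}
q^*\min\{Y,G^*\}\le h(Y)\le q^*\max\{Y,G^*\}.
\end{equation}

\begin{theorem}
\label{thm:value}
Under Assumption~\ref{as:main} with $h$ concave,
\[
k^*/80\le\Nash\le2k^*/\eps_0.
\]
The lower bound is achieved by a sharing rule with a unique equilibrium.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $A=A^*/100$. By \eqref{eq:scale}, $5q(A)\le q^*/2$ and $G(A)\ge G^*/10$. By \eqref{eq:sandwich}, the contract has $V\le h/2$, so it is a sharing rule. Its unique equilibrium has $Y\ge G^*/40$, and hence output at least $k^*/40$. The principal keeps at least half of this.

For the upper bound, take $A=A^*/\eps_0^2$. By \eqref{eq:scale}, $q^*\le\eps_0q(A)$ and $G(A)\le G^*/\eps_0$. Every sharing rule has $V\le h$, so by \eqref{eq:sandwich} it meets the hypothesis of Theorem~\ref{thm:lower}. It thus has an equilibrium with $\E Y<2G^*/\eps_0$. In that equilibrium, $\E\,h(Y)\le h(\E Y)\le2k^*/\eps_0$.
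\end{proof}

\begin{theorem}
\label{thm:gap}
There is an absolute constant $C$ such that, under Assumption~\ref{as:main} with $h$ concave,
\[
\Nash\le C\sqrt n\cdot\Lin\qquad\text{and}\qquad\FB\le C\sqrt n\cdot\Nash.
\]
Both bounds are tight up to a constant: for $f(a)=\sum_i\sqrt{a_i}$ we have $\Lin=1/8$, $\Nash=\Theta(\sqrt n)$ and $\FB=n/4$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:linear} to two profiles. The profile attaining $G^*$ has $f=k^*$ and $Q\le nA^*$, which gives $\Lin\ge k^*N^*/(16n)$. Next let the agent attaining $S(A^*)$ exert effort $A^*$ alone. Then $Q=A^*$, and $f\ge q^*S(A^*)=A^*$ by \eqref{eq:sandwich}. This gives $\Lin\ge A^*/16=k^*/(16N^*)$. The geometric mean of the two bounds is $\Lin\ge k^*/(16\sqrt n)$.

We also bound $\FB$ in two ways. By \eqref{eq:scale} and \eqref{eq:sandwich}, a profile with total effort $s^2A^*$ has surplus at most
\[
\max\{1,s\}\,k^*-s^2k^*/N^*\le N^*k^*.
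\]
By \eqref{eq:sandwich}, its surplus is also at most $k^*+\sum_i(q^*g_i(a_i)-a_i)$. The $i$-th term is at most $q^*S(A^*)=A^*$ if $a_i\le A^*$. Otherwise it is nonpositive, since $q(a_i)\ge q^*$. Hence $\FB\le k^*+nA^*\le2nk^*/N^*$. The geometric mean of the two bounds is $\FB\le\sqrt{2n}\,k^*$.

Theorem~\ref{thm:value} now gives both inequalities. In the example, $G(A)=\sqrt{nA}$ and $q(A)=\sqrt A$, so $A^*=1$ and $k^*=\sqrt n$.
\end{proof}

\subsection{The Worst Rationalizable Profile}
The pacer must predict the workers' total correctly. We now show that if the principal can rely only on common knowledge of rationality, she gains at most a constant factor.

Suppose that, for every $i$, each action in a nonempty set $R_i$ is a best response to some pure profile in $\prod_{j\ne i}R_j$. Then every profile in $\prod_iR_i$ is rationalizable \cite{bernheim}, and it survives iterated elimination of strictly dominated actions.

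The idea is as follows. When an agent's low actions are eliminated, he must be willing to work against every combination of the others' remaining actions. His pay must therefore rise near every point of a set of subset sums. The next lemma, proved in Appendix~\ref{app:sums}, says that these sets are large on average.

\begin{lemma}
\label{lem:sums}
Let $\delta_1,\dots,\delta_m>0$, and let $\Sigma_i$ be the set of subset sums of $\delta_{i+1},\dots,\delta_m$, including $0$. Let $\nu_i$ be the Lebesgue measure of $\Sigma_i+[0,\delta_i]$. Then
\[
\sum_{i=1}^m\delta_i\nu_i\ge\frac12\Big(\sum_{i=1}^m\delta_i\Big)^2.
\]
\end{lemma}

\begin{theorem}
\label{thm:rat}
Under Assumption~\ref{as:main} with $h$ concave, every sharing rule has a rationalizable profile whose output is at most $10^5\cdot\Lin$.
\end{theorem}
\begin{proof}
\emph{Elimination.} Since $V(Y)\le h(Y)\le h(1)(1+Y)$, Lemma~\ref{lem:box} applies. Start from the sets of contributions $R_i^0=[0,g_i(\bar a)]$. At steps $\tau=1,2,\dots$, take the agents in cyclic order, and replace the current agent's set by the set of his best responses to pure profiles in the others' current sets.

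By induction, the sets $R_i^\tau$ are nonempty, compact and decreasing in $\tau$, and $R_i^\tau$ contains all best responses to profiles in $\prod_{j\ne i}R_j^\tau$. Let $R_i=\bigcap_\tau R_i^\tau$. By compactness and continuity, each point of $R_i$ is a best response to a profile in $\prod_{j\ne i}R_j$. So the profile given by $x_i=\min R_i=\lim_\tau\min R_i^\tau$ is rationalizable. Let $Y=\sum_i x_i$. We will show that $h(Y)\le10^5\,\Lin$, and may assume $Y>0$.

For each agent with $x_i>0$, let $\tau_i\ge1$ be the first step at which $\min R_i^{\tau_i}\ge x_i/2$. These steps are distinct. Relabel these agents as $1,\dots,m$ so that $\tau_1<\dots<\tau_m$, and put
\[
\delta_i=x_i-\min R_i^{\tau_i-1}\in(x_i/2,x_i],\qquad\gamma_i=\frac{c_i(x_i/2)}{x_i/2}.
\]
After step $\tau_i$, every agent $j$ still has the action $x_j$. Every $j$ with $i<j\le m$ also has the action $x_j-\delta_j$. The totals of the agents other than $i$ over these choices form a set $\mathcal X_i\subseteq[0,Y]$, which is a translate of $\Sigma_i$.

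For each $X\in\mathcal X_i$, choose a best response $z=z_i(X)$ of agent $i$. It lies in $R_i^{\tau_i}$, so $z\ge x_i/2\ge\delta_i/2$. Comparing it with zero and using convexity of $c_i$, we get
\begin{equation}
\label{eq:rise}
v_i(X+z)-v_i(X)\ge c_i(z)\ge\gamma_iz.
\end{equation}

\emph{Case 1: some chosen $z$ exceeds $Y$.} Then $c_i(z)\le h(2z)\le2h(z)$. Apply Lemma~\ref{lem:linear} to the profile in which agent $i$ alone contributes $z$. It gives $\Lin\ge h(z)/32\ge h(Y)/32$.

\emph{Case 2: every chosen $z$ is at most $Y$.} Fix $i\le m$. Cover $\mathcal X_i$ by disjoint intervals $[X,X+z_i(X))$, each time taking $X$ to be the leftmost uncovered point. These intervals lie in $[0,2Y]$. Extending each to the right by $\delta_i$ at most triples its length, and yields a cover of $\mathcal X_i+[0,\delta_i]$. Summing \eqref{eq:rise} over the intervals therefore gives $\gamma_i\nu_i\le3v_i(2Y)$. Hence
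\begin{equation}
\label{eq:total}
\sum_i\gamma_i\nu_i\le3h(2Y)\le6h(Y).
\end{equation}

Let $\Lambda=\sum_i\delta_i\ge Y/2$ and $J=\{i\le m:\nu_i\ge\Lambda/4\}$. Every $\nu_i$ is at most $\Lambda$, so Lemma~\ref{lem:sums} gives $\Lambda^2/2\le\Lambda\sum_{i\in J}\delta_i+\Lambda^2/4$. From this and \eqref{eq:total},
\[
\sum_{i\in J}x_i\ge\frac\Lambda4\ge\frac Y8,\qquad\sum_{i\in J}\gamma_i\le\frac{48\,h(Y)}{Y}.
\]
Let $a_i=c_i(x_i/2)=\gamma_ix_i/2$ for $i\in J$, and $a_i=0$ otherwise. Then $f(a)\ge h(Y/16)\ge h(Y)/16$. By the Cauchy--Schwarz inequality,
\[
Q(a)\le\Big(\sum_{i\in J}\gamma_i\Big)\Big(\sum_{i\in J}\frac{x_i}2\Big)\le24\,h(Y).
\]
Lemma~\ref{lem:linear} now gives $\Lin\ge h(Y)/(16^3\cdot24)>h(Y)/10^5$.
\end{proof}

\begin{remark}
When $h$ is linear, every agent has a strictly dominant action under a linear contract. In that case the best utility that sharing rules can guarantee over rationalizable profiles is $\Theta(\Lin)$.
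\end{remark}

\section{Discussion}
For the teams of Section~\ref{sec:utility}, the loss from using linear contracts depends on what the principal assumes about play. It is at most a constant factor if she assumes only rationalizability. It is of order $\sqrt n$ in the worst case if she assumes equilibrium but cannot choose which one. The condition of \cite{zuo24} has a second use here: it makes marginal costs convex, which lets the schedules \eqref{eq:worker} stop the workers from randomizing. Several questions remain.

\paragraph{Non-Concave Transformations} Theorems~\ref{thm:upper} and~\ref{thm:lower} do not require $h$ to be concave. Without concavity, however, our contract may promise more than the output at low output levels that are not reached in equilibrium. We have not determined the optimal sharing rule in that case.

\paragraph{Noise and Correlation} The construction uses exact observation of output, and its uniqueness proof concerns Nash equilibria only. We do not know how the gain decays as noise is added to output, or whether a gain growing with $n$ can be guaranteed in every correlated equilibrium.

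\appendix
\section{Missing Proofs}

\subsection{Expected pay near a random total}
\label{app:smooth}
We use the non-uniform Berry--Esseen theorem of Bikelis \cite{bikelis}; see also \cite{chenshao}. It gives an absolute constant $C_0$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent, with mean zero, finite third absolute moments and total variance $\sigma^2>0$. Then for all real $s$,
\[
\Big|\Pr\Big[\sum_i\xi_i\le s\sigma\Big]-\Phi(s)\Big|\le\frac{C_0\sum_i\E|\xi_i|^3}{\sigma^3(1+|s|)^3},
\]
where $\Phi$ is the standard normal distribution function.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\sigma^2$ be the variance of $Y$. If $\sigma=0$, then $Y=t$ and the expectation is at most $KD$. Otherwise let $\xi_i$ be the centered summands of $Y$. Since $|\xi_i|\le D$, we have $\sum_i\E|\xi_i|^3\le D\sigma^2$.

Fix $u\in\mathbb R$ and put $s=(|u-t|-D)_+/\sigma$. Every point of $[u-D,u+D]$ is at distance at least $s\sigma$ from $t$. Applying the theorem at both endpoints gives
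\[
\Pr[u-D<Y\le u+D]\le\frac{2D}\sigma\Phi'(s)+\frac{2C_0D}{\sigma(1+s)^3}\le\frac{C'D}{\sigma(1+s)^3}
\]
for an absolute constant $C'$. This probability is therefore at most $\psi(|u-t|)$, where
\[
\psi(z)=\min\Big\{1,\ \frac{C'D}\sigma\Big(1+\frac{(z-D)_+}\sigma\Big)^{-3}\Big\}.
\]
The function $\psi$ is nonincreasing, and $\int_0^\infty\psi\le(1+C'/2)D$.

For $p>0$, the set $\{u:\psi(|u-t|)>p\}$ is empty or an interval centered at $t$. Its half-length is the length of $\{z\ge0:\psi(z)>p\}$, and its $\mu$-measure is at most $K$ times that length. Integrating over $p$ and using Fubini's theorem,
\[
\E\,\mu\big([Y-D,Y+D)\big)=\int\Pr[u-D<Y\le u+D]\,\mu(du)\le\int\psi(|u-t|)\,\mu(du)\le K\int_0^\infty\psi.
\]
So $C_1=1+C'/2$ suffices.
\end{proof}

\subsection{Utility of linear contracts}
\label{app:linear}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix shares $\beta$. Agents with $\beta_i=0$ exert no effort, and we omit them. Every other agent's utility is strictly concave in his own effort, with infinite slope at zero. So every equilibrium is pure, has positive efforts, and satisfies $\beta_i\partial_if=1$. It is thus a stationary point of the strictly concave potential
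\[
\Pi(a')=f(a')-\sum_i a_i'/\beta_i.
\]
The potential tends to $-\infty$ at infinity, so it has a unique maximizer, which is its only possible stationary point. This maximizer is an equilibrium, because a deviation by agent $i$ changes his utility by $\beta_i$ times the change in $\Pi$. This proves uniqueness. It also shows that equilibrium output is at least $\max\Pi$.

Given $a\ne0$, choose $\beta_i=\sqrt{a_i}/(2\sum_j\sqrt{a_j})$, so that the principal keeps half of the output. For $\theta\in[0,1]$ we have $f(\theta^2a)\ge\theta f(a)$, because $g_i(\theta^2a_i)\ge\theta g_i(a_i)$ and $h$ is concave. With $\theta=\min\{1,f(a)/(4Q(a))\}$,
\[
\Pi(\theta^2a)\ge\theta f(a)-2\theta^2Q(a)\ge\theta f(a)/2.
\]
Hence $\Lin\ge\theta f(a)/4$, which is the claimed bound.
\end{proof}

\subsection{An inequality for subset sums}
\label{app:sums}
\begin{proof}[Proof of Lemma~\ref{lem:sums}]
For $0\le i\le m$, let $\Lambda_i=\max\Sigma_i=\delta_{i+1}+\dots+\delta_m$. Let $\Psi_i$ be the sum of the squared lengths of the gaps between consecutive points of $\Sigma_i$. Fix $i\ge1$. Below, $\rho$ ranges over the gap lengths of $\Sigma_i$, with multiplicity. These lengths add up to $\Lambda_i$, so
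\[
\nu_i=\delta_i+\sum_\rho\min\{\rho,\delta_i\}=\delta_i+\Lambda_i-\sum_\rho(\rho-\delta_i)_+.
\]

We build $\Sigma_{i-1}=\Sigma_i\cup(\Sigma_i+\delta_i)$ from $\Sigma_i$ in three stages. First add the new maximum $\Lambda_i+\delta_i$, which creates a gap of length $\delta_i$. Next, in each gap of length $\rho>\delta_i$, add the point at distance $\delta_i$ from its left end. This lowers the sum of squares by $2\delta_i(\rho-\delta_i)$. Finally add the remaining points, which only split gaps and so cannot raise the sum of squares. Hence
\[
\Psi_{i-1}\le\Psi_i+\delta_i^2-2\delta_i\sum_\rho(\rho-\delta_i)_+.
\]
Combining the two displays,
\[
2\delta_i\nu_i\ge\delta_i^2+2\delta_i\Lambda_i+\Psi_{i-1}-\Psi_i=(\Lambda_{i-1}^2+\Psi_{i-1})-(\Lambda_i^2+\Psi_i).
\]
Since $\Lambda_m=\Psi_m=0$, summing over $i$ gives $2\sum_i\delta_i\nu_i\ge\Lambda_0^2+\Psi_0\ge\Lambda_0^2$.
\end{proof}

\end{document}
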